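# The Exponential Price of Sequential Fairness for Multiple Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

For one sensitive attribute, the most accurate predictor satisfying Demographic Parity is obtained by transporting each group's scores to a Wasserstein barycenter. For $r$ attributes, Hu, Ratz and Charpentier proposed applying this correction to one attribute after another, and stated that the outcome is optimal in any order. We show that the loss can be exponential in $r$. In a prescribed order, the worst-case ratio between the excess risk of the mechanism and that of the best fair predictor is exactly $(2^r-1)^2$. This holds even for independent attributes, and no other choice of target distributions lowers it. Choosing the order gains essentially a square root and no more: a random order has expected ratio at most $6r2^r$, while on some instances every order has ratio at least $2^r-1-\delta$, for arbitrarily small $\delta$. In a prescribed order, the loss remains exponential when the attributes are independent fair coins. We also obtain the exact ratio for the partial corrections used in approximate fairness.

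## Introduction

Scores used in lending, hiring and insurance are rarely audited for only one protected characteristic. The theory of Demographic Parity (DP) in regression is nevertheless most complete for a single attribute, where the optimal fair predictor is an explicit quantile transformation (Chzhen et al. 2020; Le Gouic, Loubes and Rigollet 2020).

With Multiple Sensitive Attributes (MSA), one can merge all attributes into one, at the expense of exponentially many groups. Hu, Ratz and Charpentier (2024) suggested composing the single-attribute corrections instead. Each step involves only the groups of one attribute and can be inspected separately. The procedure is the basis of the EquiPy package (Fernandes Machado et al. 2025).

Propositions 4 and 5 of Hu, Ratz and Charpentier, and the composition formula that follows them, assert that this procedure returns the optimal fair predictor. The argument uses the associativity of univariate barycenters. That identity is correct, but it concerns barycenters formed *inside each class of the remaining attributes*, whereas each composed map sees one attribute only. We therefore ask what accuracy guarantee the composition does have, and how much a better design could improve it.

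### Main Contributions

We measure a mechanism by the ratio of its excess risk to the smallest excess risk of a fair predictor.

- For a prescribed order, the worst-case ratio is exactly $(2^r-1)^2$, which is 9 for two attributes and 49 for three. The lower bound covers every mechanism that enforces parity one attribute at a time by group-wise monotone maps (Proposition 5).
- For the best order, the worst-case ratio lies between $2^r-1$ and $6r2^r$. A random order and an explicit greedy order both satisfy the upper bound. The lower bound holds even against the more constrained intersectional optimum (Propositions 6 and 7).
- For a prescribed order, the ratio is exponential already for independent binary attributes (Proposition 8).
- With partial corrections at levels $\varepsilon_i$, the exact ratio is $(\prod_i(2-\varepsilon_i)-1)^2$ (Proposition 9).

After recalling the single-attribute correction, we formulate the problem and state these results. Complete proofs are given in the supplementary materials.

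### Related Work

Parity for each attribute is weaker than parity for their intersections (Kearns et al. 2018). Yang, Cisse and Koyejo (2020) and Yang, Huang and Chang (2025) characterize optimal classifiers when several such constraints are imposed simultaneously.

The closest negative result is due to Smirnov, Lemmerich and Strohmaier (2020). They show that a quota on one binary attribute can harm subgroups defined by a second, correlated attribute. Ghai, Mishra and Mueller (2022) study cascades of fairness interventions empirically, and Lipnick et al. (2025) note that successive barycenter maps need not compose to an optimal map. We know of no earlier bound on the ratio studied here, apart from the value one asserted by Hu, Ratz and Charpentier.

Each correction is a projection onto a nonconvex set. Work on successive projections treats local convergence (Lewis, Luke and Malick 2009) and, for subspaces, the choice of order (Darwin et al. 2017). Our question concerns instead the distance travelled.

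Several ingredients are classical. The upper bound for a prescribed order is the doubling argument familiar from greedy online matching (Kalyanasundaram and Pruhs 1993). The work lies in showing that quantile corrections can attain it at every step. That construction uses the principle of uniform dither (Schuchman 1964). Proposition 7 uses the fact that centering can double an $L^1$ norm (see Pinelis 2011), in the product form of the Hoeffding (1948) decomposition.

### Notation

A predictor $f$ is identified with the random variable $f(\boldsymbol X,\boldsymbol A)$. We write $\|\cdot\|$ for the $L^2$ norm and $\perp$ for independence. Given a variable $Z$ and an attribute $A$, the conditional distribution and quantile functions on $\{A=b\}$ are $F_{Z|b}$ and $Q_{Z|b}$. Their unconditional versions are $F_Z$ and $Q_Z$. Relations between random variables hold almost surely.

## Background on Wasserstein Barycenters

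Let $Z\in L^2$ have a non-atomic law, and let $A$ take finitely many values, with probabilities $p_b>0$. The within-group rank $R=F_{Z|A}(Z)$ is uniform on $(0,1)$ and independent of $A$, and $Z=Q_{Z|A}(R)$. The Wasserstein barycenter of the group laws has quantile function $\bar Q=\sum_b p_bQ_{Z|b}$. The *barycentric correction* is
$$P_AZ=\bar Q(R).$$

**Lemma 1 (Chzhen et al. 2020; Le Gouic, Loubes and Rigollet 2020).** *The variable $P_AZ$ is independent of $A$, and $\|P_AZ-Z\|\le\|g-Z\|$ for every $g\in L^2$ with $g\perp A$.*

Each $Q_{Z|b}$ is strictly increasing. Hence $\varepsilon Z+(1-\varepsilon)P_AZ$ is non-atomic for every $\varepsilon\in[0,1]$, and corrections can be composed.

## Problem Formulation

An *instance* is a law for $(\boldsymbol X,\boldsymbol A,Y)$, where each attribute in $\boldsymbol A=(A_1,\dots,A_r)$ takes finitely many values. The Bayes rule is $f^*=\mathbb E[Y\mid\boldsymbol X,\boldsymbol A]$. All instances satisfy the following condition.

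**Assumption 2.** *The response $Y$ is square integrable and the law of $f^*$ is non-atomic.*

Our examples specify a bounded $f^*$ and take $Y=f^*$. After rescaling $f^*$ into $[0,1]$, one may equally take a binary $Y$ with success probability $f^*$.

### Risk and Price of Fairness

The excess squared risk of $f$ is $\mathcal E(f)=\|f-f^*\|^2$. We consider three prices of fairness:
$$
\begin{aligned}
\mathcal E_i&=\inf\{\mathcal E(g):g\perp A_i\},\\
\mathcal E_{\rm marg}&=\inf\{\mathcal E(g):g\perp A_i\text{ for every }i\},\\
\mathcal E_{\rm joint}&=\inf\{\mathcal E(g):g\perp\boldsymbol A\}.
\end{aligned}
$$
They satisfy $\mathcal E_i\le\mathcal E_{\rm marg}\le\mathcal E_{\rm joint}$. The constraint in $\mathcal E_{\rm marg}$ is exact fairness as defined by Hu, Ratz and Charpentier. The value $\mathcal E_{\rm joint}$ is the excess risk of their global barycenter $P_{\boldsymbol A}f^*$.

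### Sequential Mechanisms

Write $P_i=P_{A_i}$. For a permutation $\sigma$, the *barycentric mechanism* returns
$$f_\sigma=P_{\sigma(r)}\cdots P_{\sigma(1)}f^*.$$
Our lower bounds apply to a larger class.

**Definition 3 (Monotone sequential mechanism).** *A schedule is a sequence $(i_1,\dots,i_m)$ of attribute indices. A monotone sequential mechanism along this schedule computes*
$$W_0=f^*,\qquad W_k=\varphi_{k,b}(W_{k-1})\quad\text{on }\{A_{i_k}=b\},$$
*and returns $W_m$. The maps $\varphi_{k,b}$ are non-decreasing and must ensure that $W_k\perp A_{i_k}$. They may depend on the entire instance.*

Such a mechanism can select any target distribution at each step, and can anticipate later steps. This freedom cannot reverse the order of two individuals. Define the successive ranks
$$R_0=F_{f^*}(f^*),\qquad R_k=F_{R_{k-1}|A_{i_k}}(R_{k-1}).$$

**Lemma 4 (Common ranking).** *Every monotone sequential mechanism satisfies $W_k=Q_{W_k}(R_k)$. In particular, its output is a non-decreasing function of $P_{i_m}\cdots P_{i_1}f^*$.*

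## Exact Worst Case with MSA

**Proposition 5 (Prescribed order).** *On every instance,*
$$\mathcal E(P_r\cdots P_1f^*)\le(2^r-1)^2\,\mathcal E_{\rm marg}.$$
*Conversely, let $0<c<(2^r-1)^2$. There is an instance with independent, uniformly distributed attributes on which the output $W$ of every monotone sequential mechanism along $(1,\dots,r)$ satisfies*
$$\mathcal E(W)\ge c\,\mathcal E_{\rm marg}>0.$$

For a prescribed order, the barycenter is thus a best possible target in the worst case, and its ratio is still of order $4^r$.

The construction follows scores of the form $G+tD$, where $G$ is a fair score and $D$ is uniform noise. An attribute records $G+LD$ modulo $L$. Up to boundary effects, both $G$ and $G+2LD$ are independent of this attribute. We take $L$ slightly below $t$, so that the current score lies just past the midpoint of these two fair scores. The correction then moves it to approximately $G+2LD$, nearly doubling its distance from $G$. The next attribute repeats this at twice the scale. Taking distinct primes for the moduli makes the attributes independent.

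## Choosing the Order

The doubling above relies on the order being known in advance. When it is not, a much smaller bound holds.

**Proposition 6 (Random and greedy orders).** *On every instance, a uniformly random permutation satisfies*
$$\mathbb E_\sigma\,\mathcal E(f_\sigma)\le6\cdot2^r\sum_{i=1}^r\mathcal E_i\le6r2^r\,\mathcal E_{\rm marg}.$$
*The same bound holds for the following greedy order. Given the current predictor $Z$ and the set $J$ of unused attributes, correct next an attribute $j\in J$ minimizing*
$$\sum_{k\in J\setminus\{j\}}\|P_kP_jZ-P_jZ\|^2.$$

Together, Propositions 5 and 6 show that changing the order can change the excess risk by a factor $\Omega(2^r/r)$. The next result shows that no ordering rule improves the guarantee of Proposition 6 by more than a factor $O(r)$.

**Proposition 7 (Lower bound for every order).** *Let $0<c<2^r-1$ and $m\ge r$. There is an instance with independent, uniformly distributed attributes such that*
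$$\mathcal E(W)\ge c\,\mathcal E_{\rm joint}>0$$
*for the output $W$ of every monotone sequential mechanism, along every schedule of length at most $m$ that contains all attributes.*

The worst-case ratio of the best order is therefore $2^{r+O(\log r)}$, against either $\mathcal E_{\rm marg}$ or $\mathcal E_{\rm joint}$. Already for two independent attributes, both orders can cost almost three times as much as the global barycenter.

## Extension to Binary Attributes

The preceding examples use attributes with many categories. Exponential growth does not require this.

**Proposition 8 (Independent binary attributes).** *Let $r\ge2$, $p\in(0,1/2]$ and $\lambda=(2/(1+p))^{\lfloor r/2\rfloor}$. For every $0<c<(\sqrt\lambda-1)^2$, there is an instance with independent Bernoulli$(p)$ attributes on which the output $W$ of every monotone sequential mechanism along $(1,\dots,r)$ satisfies*
$$\mathcal E(W)\ge c\,\mathcal E_{\rm joint}>0.$$

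For fair coins this gives a ratio of order at least $(4/3)^{r/2}$, although all intersectional groups have the same size.

## Extension to Approximate Fairness

Following Chzhen and Schreuder (2022), Hu, Ratz and Charpentier also compose the partial corrections $P_i^{\varepsilon}Z=\varepsilon Z+(1-\varepsilon)P_iZ$.

**Proposition 9 (Partial corrections).** *For every $\boldsymbol\varepsilon\in[0,1)^r$,*
$$\sup\frac{\mathcal E(P_r^{\varepsilon_r}\cdots P_1^{\varepsilon_1}f^*)}{\mathcal E_{\rm marg}}=\Big(\prod_{i=1}^r(2-\varepsilon_i)-1\Big)^2,$$
*where the supremum is over instances with $\mathcal E_{\rm marg}>0$. It is unchanged if the attributes are required to be independent and uniformly distributed.*

For any common level $\varepsilon<1$, the partial procedure can thus cost exponentially more than achieving exact fairness optimally. The lower bound also holds against the optimum under any relaxed constraint, since that optimum is at most $\mathcal E_{\rm marg}$.

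## Conclusion

Enforcing parity one attribute at a time has worst-case ratio $(2^r-1)^2$ in a prescribed order, and $2^{r+O(\log r)}$ in the best or a random order. A subexponential guarantee therefore requires leaving the class of Definition 3, for instance by conditioning on several attributes at once.

These are worst-case results at the population level. In our examples the price of fairness is very small relative to the variance of the score, and we make no claim about typical data. The upper bounds concern risk only, since a later correction may disturb the parity achieved by an earlier one. We leave open the factor $r$ between Propositions 6 and 7, the exact growth rate for binary attributes, and the exact ratio of a prescribed order against $\mathcal E_{\rm joint}$.

## Supplementary Materials

Part A proves Lemma 4 and the upper bounds. Parts B, C and D contain the three constructions.

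In each construction it suffices to bound the excess risks below by a positive number and the price above. Positivity of the price then follows. Indeed, if $\mathcal E_{\rm marg}=0$, Lemma 1 gives $P_if^*=f^*$ for all $i$, and the barycentric mechanism has zero excess risk.

### A. Common ranking and upper bounds

**Proof of Lemma 4.** The case $k=0$ is the identity $f^*=Q_{f^*}(R_0)$. By induction, on $\{A_{i_k}=b\}$,
$$W_k=\varphi_{k,b}\circ Q_{W_{k-1}}\circ Q_{R_{k-1}|b}(R_k).$$
This is a non-decreasing function of a conditionally uniform variable. That function must agree almost everywhere with $Q_{W_k|b}$, which equals $Q_{W_k}$ because $W_k\perp A_{i_k}$.

In particular, the barycentric output $Z$ satisfies $Z=Q_Z(R_m)$. It is non-atomic, so $R_m=F_Z(Z)$ and $W_m=Q_{W_m}\circ F_Z(Z)$. ∎

**Proof of the upper bounds in Propositions 5 and 9.** Set $Z_0=f^*$ and $Z_k=P_k^{\varepsilon_k}Z_{k-1}$. Let $g\in L^2$ be independent of each attribute, and put $a_k=\|Z_k-f^*\|+\|g-f^*\|$. By Lemma 1,
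$$\|Z_k-Z_{k-1}\|\le(1-\varepsilon_k)\|g-Z_{k-1}\|\le(1-\varepsilon_k)a_{k-1}.$$
Hence $a_k\le(2-\varepsilon_k)a_{k-1}$, which gives
$$\|Z_r-f^*\|\le\Big(\prod_k(2-\varepsilon_k)-1\Big)\|g-f^*\|.$$
Take the infimum over $g$. ∎

**Proof of Proposition 6.** For a predictor $Z$ and a nonempty set $J$ of attributes, let
$$d_j=P_jZ-Z,\qquad\Phi(Z,J)=\sum_{j\in J}\|d_j\|^2.$$
Since $P_kZ\perp A_k$, Lemma 1 applied to $P_jZ$ gives
$$\|P_kP_jZ-P_jZ\|\le\|P_kZ-P_jZ\|=\|d_k-d_j\|.$$
Therefore
$$
\frac1{|J|}\sum_{j\in J}\Phi(P_jZ,J\setminus\{j\})
\le\frac1{|J|}\sum_{j,k\in J}\|d_k-d_j\|^2
=2\Phi(Z,J)-\frac2{|J|}\Big\|\sum_{j\in J}d_j\Big\|^2.
$$

Let $\Phi_k$ be the value of $\Phi$ after $k$ corrections, with $J$ the set of unused attributes. Then $\Phi_0=\sum_i\mathcal E_i$, and a random order satisfies $\mathbb E_\sigma\Phi_k\le2^k\Phi_0$. The greedy order satisfies $\Phi_k\le2^k\Phi_0$, because a minimum is at most an average.

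The squared length of correction $k+1$ is at most $\Phi_k$. Minkowski's inequality yields, for either rule,
$$\big(\mathbb E_\sigma\mathcal E(f_\sigma)\big)^{1/2}\le\sum_{k=0}^{r-1}2^{k/2}\Phi_0^{1/2}\le(\sqrt2+1)\,2^{r/2}\Phi_0^{1/2}.$$
Finally, $(\sqrt2+1)^2<6$. ∎

### B. The exact lower bound

Let $G$ be uniform on $[0,N]$ and let $D$ be independent and uniform on $[-1/2,1/2)$. Take $\boldsymbol X=(G,D)$. For a positive integer $L$, define
$$A^{(L)}=\lfloor G+LD\rfloor\bmod L.$$
Given $G$, the variable $G+LD$ is uniform on an interval of length $L$. Thus $A^{(L)}$ is uniform and independent of $G$.

We will let $N$ grow with all other parameters fixed. A family $Z=Z^{(N)}$ of non-atomic predictors is *$(t,e)$-aligned* if there is a constant $M$, independent of $N$, such that
$$|Z-G|\le M,\qquad\text{and}\qquad|Z-G-tD|\le e\ \text{ on }\{M\le G\le N-M\}.$$

**Lemma 10 (One doubling step).** *Let $0<\eta\le1$ and $(1+\eta)L\le t\le2L$. If $Z$ is $(t,e)$-aligned, then $P_{A^{(L)}}Z$ is $(2L,\,5(e+1)/\eta)$-aligned.*

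**Proof.** Write $A=A^{(L)}$, $U=G+2LD$ and $\delta=(e+1)/\eta\ge1$. Call a point *interior* if it lies in $[C,N-C]$. Here $C$ is a sufficiently large constant, independent of $N$, which may increase during the proof.

*Step 1: the global bound.* Since $G$ is uniform in every group and $|Z-G|\le M$, we have $|Q_{Z|b}(u)-Nu|\le M$ for all $b$ and $u\in(0,1)$. It follows that $|\bar Q-Q_{Z|b}|\le2M$, and so $|P_AZ-G|\le3M$.

*Step 2: the law of $U$ in each group.* Let
$$\ell_b(x)=\int_0^x\mathbf 1\{\lfloor y\rfloor\equiv b\ (\mathrm{mod}\ L)\}\,dy.$$
For $w\in[L,N-L]$, conditioning on $D$ gives
$$\mathbb P(U\le w,\ A=b)=\frac1N\,\mathbb E\big[\ell_b(w-LD)-\ell_b(LD)\big].$$
The function $\ell_b(x)-x/L$ has period $L$, and both $w-LD$ and $LD$ are uniform over a full period. The periodic terms therefore cancel, and the expectation equals $w/L$. Hence
$$\mathbb P(U\le w\mid A=b)=w/N.\tag{1}$$

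*Step 3: comparison with an increasing function of $U$.* Let $\langle x\rangle=x-\lfloor x+1/2\rfloor\in[-1/2,1/2)$, and define
$$S_b(w)=w-(2L-t)\Big\langle\frac{w-b}L\Big\rangle.$$
This function has slope $(t-L)/L\ge\eta$ and nonnegative jumps. Thus $S_b(w+x)\ge S_b(w)+\eta x$ for $x\ge0$.

On $\{A=b\}$, write $G+LD=b+nL+V$ with $n$ an integer and $V\in[0,1)$. Then $U-V=b+nL+LD$, so
$$S_b(U-V)=G+tD-V.$$
The slope bound and the choice of $\delta$ give $S_b(U-\delta)\le G+tD-e$ and $S_b(U+\delta)\ge G+tD+e$. Consequently,
$$S_b(U-\delta)\le Z\le S_b(U+\delta)\quad\text{on }\{A=b,\ M\le G\le N-M\}.\tag{2}$$

*Step 4: ranks and quantiles.* For interior $w$, on $\{A=b\}$ we have
$$U\le w-\delta\ \Longrightarrow\ Z\le S_b(w)\ \Longrightarrow\ U\le w+\delta.$$
When $M\le G\le N-M$, this follows from (2). When $G<M$ all three statements are true, and when $G>N-M$ all three are false. This is because $Z-G$, $U-G$ and $S_b(w)-w$ are bounded independently of $N$.

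Together with (1), this gives, for interior $w$,
$$|NF_{Z|b}(S_b(w))-w|\le\delta.\tag{3}$$
By (2) and (3), the rank $R=F_{Z|A}(Z)$ satisfies $|NR-U|\le2\delta$ whenever $G$ is interior. By (3) and the definition of a quantile, for interior $w$,
$$S_b(w-2\delta)\le Q_{Z|b}(w/N)\le S_b(w+\delta).\tag{4}$$

*Step 5: the barycenter.* For $b=0,\dots,L-1$, the numbers $\langle(w-b)/L\rangle$ are $L$ points of $[-1/2,1/2)$ with spacing $1/L$. Their mean has absolute value at most $1/(2L)$. Hence $|L^{-1}\sum_bS_b(w)-w|\le1/2$.

Averaging (4) over $b$ now gives $|\bar Q(w/N)-w|\le2\delta+1/2$ for interior $w$. Apply this with $w=NR$. Whenever $G$ is interior,
$$|P_AZ-U|\le4\delta+1/2\le5\delta.$$
With Step 1, this proves the lemma. ∎

**Proof of the lower bounds in Propositions 5 and 9.** Put $\Lambda=\prod_k(2-\varepsilon_k)$ and fix $\eta\in(0,1/2]$.

*The instance.* By the prime number theorem, if $T$ is large enough, every interval $[t/(1+2\eta),\,t/(1+\eta)]$ with $t\ge T$ contains at least $r$ primes. Starting from $t_0=T$, we can therefore choose distinct primes $L_k$ and numbers $t_k$ with
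$$(1+\eta)L_k\le t_{k-1}\le(1+2\eta)L_k,\qquad t_k=\varepsilon_kt_{k-1}+2(1-\varepsilon_k)L_k.$$
Here $t_k\ge t_{k-1}$, so the choice can always be continued. Also $t_k\ge t_{k-1}(2-\varepsilon_k)/(1+2\eta)$, which gives
$$t_r\ge T\Lambda(1+2\eta)^{-r}.\tag{5}$$

Let $N$ be a multiple of $L_1\cdots L_r$, and set
$$A_k=A^{(L_k)},\qquad f^*=G+TD.$$
Given $D$ and the fractional part of $G$, each $A_k$ is a fixed shift of $\lfloor G\rfloor$ modulo $L_k$, and $\lfloor G\rfloor$ is uniform on $\{0,\dots,N-1\}$. By the Chinese remainder theorem, the attributes are independent and uniform. Since $G\perp A_k$ for every $k$,
$$\mathcal E_{\rm marg}\le\mathcal E(G)=T^2/12.\tag{6}$$

*The output.* Let $Z_0=f^*$ and $Z_k=P_k^{\varepsilon_k}Z_{k-1}$. Define $e_0=0$ and $e_k=5(e_{k-1}+1)/\eta$. By Lemma 10 and induction, $Z_k$ is $(t_k,e_k)$-aligned. Note that $e_r$ depends only on $r$ and $\eta$, and not on $T$.

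*The risk.* We bound $\mathcal E(\psi(Z_r))$ below, uniformly over non-decreasing functions $\psi$. The identity function gives Proposition 9. The case $\boldsymbol\varepsilon=0$, with Lemma 4, gives Proposition 5. Clipping $\psi$ to $[-T,N+T]$ can only reduce the risk, so assume that it takes values there.

Write $t=t_r$, $e=e_r$ and $U=G+tD$. Let $M$ be the alignment constant of $Z_r$, and put $C=M+t$ and $I=\{C\le U\le N-C\}$. On $I$ we have $|Z_r-U|\le e$. Moreover, $(U,D)$ has constant density $1/N$ on $[C,N-C]\times[-1/2,1/2)$. Hence
$$\mathbb E[(\psi(U)-U)D\,\mathbf 1_I]=0,\qquad\mathbb E[D^2\mathbf 1_I]=\frac{1-2C/N}{12},$$
and
$$\mathbb E\big[|\psi(Z_r)-\psi(U)|\mathbf 1_I\big]\le\frac1N\int_{\mathbb R}\big(\psi(w+e)-\psi(w-e)\big)\,dw\le2e\Big(1+\frac{2T}N\Big).$$
Since $f^*=U-(t-T)D$ and $|D|\le1/2$, we obtain
$$\mathbb E\big[(\psi(Z_r)-f^*)D\,\mathbf 1_I\big]\ge\frac{t-T}{12}\Big(1-\frac{2C}N\Big)-e\Big(1+\frac{2T}N\Big).$$
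The Cauchy–Schwarz inequality, with $\|D\|^2=1/12$, now gives
$$\left(\frac{\mathcal E(\psi(Z_r))}{T^2/12}\right)^{1/2}\ge\Big(\frac tT-1\Big)\Big(1-\frac{2C}N\Big)-\frac{12e}T\Big(1+\frac{2T}N\Big).$$
Choose $\eta$ small, then $T$ large, then $N$ large. By (5), the right-hand side exceeds any prescribed number below $\Lambda-1$. Together with (6), this proves both lower bounds. ∎

### C. The lower bound for every order

**Proof of Proposition 7.** Near the median score, we make each correction act as a centering operator. These operators commute, and each nearly doubles the $L^1$ norm of a small perturbation of the ranks.

*The instance.* Fix $n\ge2$, and let $\xi=(\xi_0,\dots,\xi_r)$ be uniform on $\{1,\dots,n\}^{r+1}$. For $1\le i\le r$, let $B_i$ be the vector $\xi$ with coordinate $i$ deleted. Each $B_i$ is uniform on a set of $K=n^r$ values.

Let $\rho$ be the law of $\boldsymbol B=(B_1,\dots,B_r)$, and let $\upsilon$ be the uniform law on the product of these $r$ sets. Put
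$$\theta=K^{-r},\qquad M=2^{m+2},\qquad N=M/\theta,\qquad\rho'=\frac{\upsilon-\theta\rho}{1-\theta}.$$
Then $\rho'$ is a probability law with uniform marginals.

Draw $V$ uniformly on $[-N,N]$ and $\boldsymbol B'\sim\rho'$, with $V$, $\boldsymbol B'$ and $\xi$ independent. Set $\boldsymbol X=(V,\xi)$ and
$$\boldsymbol A=\begin{cases}\boldsymbol B&\text{if }|V|\le M,\\ \boldsymbol B'&\text{otherwise.}\end{cases}$$
The law of $\boldsymbol A$ is $\upsilon$, so the attributes are independent and uniform. Each $A_i$ is independent of $V$. By symmetry, $G=\mathbf 1\{V>0\}$ is independent of the whole vector $\boldsymbol A$.

For $J\subseteq\{1,\dots,r\}$, define
$$h_J=\prod_{j\in J}\Big(\mathbf 1\{\xi_j=1\}-\frac1n\Big)\prod_{j\in\{0,\dots,r\}\setminus J}\mathbf 1\{\xi_j=1\}.$$
These variables satisfy $|h_J|\le1$ and, whether or not $i\in J$,
$$h_J-\mathbb E[h_J\mid B_i]=h_{J\cup\{i\}}.\tag{7}$$
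For $\kappa>0$, set
$$Z_0=V+h_\varnothing,\qquad H=\mathbf 1\{Z_0>0\},\qquad f^*=H+\kappa Z_0.$$
Let $\gamma=\|H-G\|^2=n^{-r-1}/(2N)$. Since $G\perp\boldsymbol A$,
$$\mathcal E_{\rm joint}^{1/2}\le\gamma^{1/2}+\kappa(N+1).\tag{8}$$

*The ranks.* Fix a schedule $(i_1,\dots,i_\ell)$ with $\ell\le m$ that contains all attributes. For $k\ge1$ let $Z_k=2NR_k-N$. Since $f^*$ is a strictly increasing function of $Z_0$,
$$Z_{k+1}=2NF_{Z_k|A_{i_{k+1}}}(Z_k)-N\qquad(0\le k<\ell).$$
Put $J_k=\{i_1,\dots,i_k\}$ and $M_k=M-2^{k+1}+2$. We claim that
$$|Z_k-V|\le2^k,\qquad\text{and}\qquad Z_k=V+h_{J_k}\ \text{ on }\{|V|\le M_k\}.\tag{9}$$
This holds for $k=0$. Assume it for $k$, and write $i=i_{k+1}$. Since $V\perp A_i$,
$$F_V(z-2^k)\le F_{Z_k|b}(z)\le F_V(z+2^k)\quad\text{for all }z.$$
Evaluating at $z=Z_k$ gives $|Z_{k+1}-V|\le2^{k+1}$.

If $|z|\le M_k-2^k$, then (9) shows that the events $\{Z_k\le z\}$ and $\{V+h_{J_k}\le z\}$ coincide. Also $|z-h_{J_k}|\le M$. Therefore
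$$
\begin{aligned}
\mathbb P(Z_k\le z,\ A_i=b)
&=\mathbb P(V<-M,\ B_i'=b)+\mathbb P(-M\le V\le z-h_{J_k},\ B_i=b)\\
&=\frac{N+z-\mathbb E[h_{J_k}\mid B_i=b]}{2NK}.
\end{aligned}
$$
On $\{|V|\le M_{k+1}\}$ we have $|Z_k|\le M_k-2^k$ and $A_i=B_i$. On that event, it follows that $Z_{k+1}=Z_k-\mathbb E[h_{J_k}\mid B_i]$. Equation (7) completes the induction.

*The risk.* By Lemma 4, any output along this schedule has the form $W=\psi(Z_\ell)$. Write $h=h_{\{1,\dots,r\}}$ and $\Delta=h-h_\varnothing$, so that $|\Delta|\le2$.

On $\{|V+h|\le2\}$ we have $|V|\le3\le M_\ell$. There $Z_\ell=V+h$ and $H=\mathbf 1\{Z_\ell>\Delta\}$. Integrating over this event,
$$
\|W-H\|^2\ge\frac1{2N}\int_{-2}^2\mathbb E\big(\psi(z)-\mathbf 1\{z>\Delta\}\big)^2dz
\ge\frac1{2N}\int_{-2}^2\mathbb P(\Delta<z)\,\mathbb P(\Delta\ge z)\,dz.
$$
We have $\Delta=0$ whenever $\xi_0\ne1$. The first probability is thus at least $1-1/n$ for $z>0$, and the second is at least $1-1/n$ for $z\le0$. The last integral is therefore at least $(1-1/n)\mathbb E|\Delta|$. By independence of the coordinates,
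$$\mathbb E|\Delta|\ge\mathbb E|h|-\mathbb Eh_\varnothing=n^{-r-1}\big((2-2/n)^r-1\big).$$
Setting $c_n=(1-1/n)\big((2-2/n)^r-1\big)$, we conclude that
$$\mathcal E(W)^{1/2}\ge(c_n\gamma)^{1/2}-\kappa(N+1).$$
This bound depends on neither the schedule nor the maps, and $c_n\to2^r-1$. Choose $n$ with $c_n>c$, then choose $\kappa$ small, and compare with (8). ∎

### D. The lower bound for binary attributes

**Proof of Proposition 8.** Let $X$ be uniform on $(0,1)$, and put $w=(p^2/2)^r/4$. Define
$$G=\mathbf 1\big\{X\in(\tfrac12-w,\tfrac12]\cup(\tfrac12+w,1)\big\}.$$
Let $H$ equal $0$, $1/2$ or $1$ according as $X$ is below, inside or above $[\frac12-w,\frac12+w]$. Take $f^*=H+\kappa X$ with $\kappa>0$. Then
$$R_0=X,\qquad\mathbb P(G=1)=\tfrac12,\qquad\|f^*-G\|\le\sqrt{w/2}+\kappa.$$

We define the attributes successively as functions of $X$. Let $w_k=(2/p)^kw$ and $I_k=\{|R_k-\frac12|\le w_k\}$. We maintain two properties:

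1. The variables $G,A_1,\dots,A_k$ are independent, and each $A_j$ is Bernoulli$(p)$.
2. Outside $I_k$, we have $G=\mathbf 1\{R_k>\frac12\}$.

Both hold for $k=0$. The aim is to increase the misplaced mass
$$d_k=\mathbb P(G=1,\ R_k\le\tfrac12)=\mathbb P(G=0,\ R_k>\tfrac12),\qquad d_0=w.$$

*Step 1: $A_k$ can be prescribed freely on $I_{k-1}$.* For $k\le r$ we have $\mathbb P(I_{k-1})\le p^r/2$. Each cell $C$ of the partition generated by $(G,A_1,\dots,A_{k-1})$ has probability at least $p^{r-1}/2$. Hence
$$\mathbb P(I_{k-1}\cap C)\le p\,\mathbb P(C)\le(1-p)\,\mathbb P(C).$$
Since $X$ is non-atomic, any prescription on $I_{k-1}$ extends so that $\mathbb P(A_k=1\mid C)=p$ for every $C$. This gives property 1.

Write $F_b$ for the distribution function of $R_{k-1}$ given $A_k=b$. The interval
$$J_b=\big[F_b(\tfrac12-w_{k-1}),\ F_b(\tfrac12+w_{k-1})\big]$$
has length at most $2w_{k-1}/p=w_k$. In group $b$, we have $G=0$ when $R_k$ is below $J_b$, and $G=1$ when it is above. Within that group $R_k$ is uniform and $G$ is a fair coin, so $J_b$ contains $1/2$. This gives property 2.

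*Step 2: inversions within a group remain misplaced.* Suppose that, for some threshold $\tau$, both events
$$\{A_k=b,\ G=1,\ R_{k-1}\le\tau\},\qquad\{A_k=b,\ G=0,\ R_{k-1}>\tau\}$$
have probability at least $s$. Then group $b$ contributes at least $s$ to $d_k$. Indeed, its contribution is
$$\mathbb P(A_k=b,\ G=1,\ R_k\le\tfrac12)=\mathbb P(A_k=b,\ G=0,\ R_k>\tfrac12).$$
If $F_b(\tau)\le1/2$, the left-hand side is at least $s$. Otherwise the right-hand side is.

*Step 3: odd indices.* For odd $k$, prescribe $A_k=1$ on $I_{k-1}$. Step 2 with $\tau=1/2$ gives $d_k\ge d_{k-1}$. The interval $J_0$ reduces to $\{1/2\}$, so group $0$ has no misplaced mass. Since $R_k\perp A_k$, for all $x<\frac12<y$ we get
$$\mathbb P(G=1,\ x<R_k\le\tfrac12)\le p(\tfrac12-x),\qquad\mathbb P(G=0,\ \tfrac12<R_k\le y)\le p(y-\tfrac12).\tag{10}$$

*Step 4: even indices.* For even $k$, write $R=R_{k-1}$ and $s=d_{k-1}/(1+p)$. By continuity, there are $x<\frac12<y$ with
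$$\mathbb P(G=1,\ R\le x)=\mathbb P(G=0,\ R>y)=s.$$
For these $x$ and $y$, both probabilities in (10), taken at index $k-1$, equal $d_{k-1}-s=ps$. Hence $\frac12-x\ge s$ and $y-\frac12\ge s$. It follows that
$$\mathbb P(G=0,\ x<R\le y)=(\tfrac12-x-ps)+ps\ge s,$$
and likewise $\mathbb P(G=1,\ x<R\le y)\ge s$. Prescribe
$$
\begin{aligned}
A_k&=1\quad\text{on }\{G=1,\ R\le x\}\cup\{G=0,\ x<R\le y\},\\
A_k&=0\quad\text{on }\{G=1,\ x<R\le y\}\cup\{G=0,\ R>y\}.
\end{aligned}
$$
These four events are disjoint. They lie in $I_{k-1}$ by property 2, since $s>0$ forces $x$ and $y$ to be within $w_{k-1}$ of $1/2$. Apply Step 2 with $\tau=x$ in group $1$ and with $\tau=y$ in group $0$. This gives
$$d_k\ge2s=\frac2{1+p}\,d_{k-1}.$$

*Step 5: the risk.* Steps 3 and 4 give $d_r\ge\lambda w$. By Lemma 4, every output is $W=\psi(R_r)$ with $\psi$ non-decreasing. Writing $v=\psi(1/2)$,
$$\|W-G\|^2\ge d_r\big((1-v)_+^2+v_+^2\big)\ge d_r/2\ge\lambda w/2.$$
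The triangle inequality and $G\perp\boldsymbol A$ now yield
$$\mathcal E(W)^{1/2}\ge(\sqrt\lambda-1)\sqrt{w/2}-\kappa,\qquad\mathcal E_{\rm joint}^{1/2}\le\sqrt{w/2}+\kappa.$$
Neither the attributes nor the ranks depend on $\kappa$. Taking $\kappa$ small enough proves the proposition. ∎
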